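# Proximity Algorithms: Convergence by a Half-Space Argument

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $C$ be a bounded convex set in a real Hilbert space on which every continuous linear functional attains its minimum. Hauser showed that the nearest point methods of Gilbert, Barr and Wolfe, applied to $C$ in exact arithmetic, meet prescribed positive tolerances after finitely many iterations. A simpler proof is given under the same hypotheses.

The main observation is that Wolfe's subprocedure, however many points it deletes, returns the nearest point of a convex set containing both the old iterate and the new contact point. The new step in proving this uses only the convexity of a half-space. Wolfe's method is therefore an instance of the basic proximity algorithm, whose termination is obtained without computing a step length.

## Introduction

Collision detection, the search for descent directions in nonsmooth optimization, and submodular minimization all lead to the problem of finding the shortest vector in a convex set $C$. Often the only available operation is to minimize a linear functional over $C$, which produces a *contact point*. A proximity algorithm takes its current iterate $x$, finds the contact point $y$ for $\langle x,\cdot\rangle$, and uses $y$ to construct a shorter vector $x'$.

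Gilbert [G2], following Frank and Wolfe [F1], takes $x'$ to be the nearest point of the segment $[x,y]$. Barr [B1] uses a larger polytope. Wolfe [W1] maintains a simplex and obtains $x'$ through a sequence of moves and vertex deletions. Hauser [H2] proved that all three methods converge on bounded convex sets in Hilbert space that have contact points. His result has two parts. The basic algorithm, which projects the origin onto a convex set containing $x$ and $y$, terminates [H2, Theorem 2.12 and Corollary 2.23]. Wolfe's subprocedure, which can miss the nearest point of the simplex it starts from, nevertheless does as well as Gilbert's step [H2, Theorem 2.29].

In this paper we derive both parts from the pair of inequalities

$$\langle x',x\rangle\ge\|x'\|^2,\qquad \langle x',y\rangle\ge\|x'\|^2 .$$

For the basic algorithm they are the optimality condition of the projection. For Wolfe's subprocedure the second is classical. We have not found the first in the literature, and its short proof is our main contribution. The passage from these inequalities to termination uses the inversion $x\mapsto x/\|x\|^2$, after which it is essentially the argument of Li and Long [L2] for maximum margin classifiers.

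Section 1 collects the facts about nearest points that we use. Section 2 states the algorithms and proves their convergence, without relying on any result of [H2]. Section 3 compares the proof with earlier ones.

## 1. Preliminaries

Throughout, $\mathbf H$ is a real Hilbert space. We write $\mathrm{co}$ and $\mathrm{aff}$ for convex and affine hulls, and $\mathrm{Nr}(K)$ for the point of least norm in a nonempty closed convex set $K$. The *near side* of $z\in\mathbf H$ is

$$N(z)\triangleq\{v\in\mathbf H\mid \langle z,v\rangle<\|z\|^2\}. \tag{1.1}$$

This is an open half-space, or the empty set if $z=0$. Both $N(z)$ and its complement are convex. The following facts are standard.

**Lemma 1.2.** Let $K\subset\mathbf H$ be convex and let $z\in K$.

(a) Every $v\ne z$ with $\|v\|\le\|z\|$ lies in $N(z)$.

(b) The point $z$ minimizes the norm on $K$ if and only if $K\cap N(z)=\emptyset$. It is then the only minimizer.

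(c) If $K$ is affine and $z$ is its minimizer, then $\langle z,v\rangle=\|z\|^2$ for all $v\in K$.

**Proof.** For (a), note that $2\langle z,v\rangle=\|z\|^2+\|v\|^2-\|z-v\|^2<2\|z\|^2$. If $z$ is a minimizer and $v\in K$, then the derivative $2\langle z,v-z\rangle$ of $\|z+t(v-z)\|^2$ at $t=0$ is nonnegative, so $v\notin N(z)$. The rest of (b) follows from (a). For (c), apply (b) to $v$ and $2z-v$. ⊠

If $Q$ is finite and affinely independent, each point of $\mathrm{aff}(Q)$ has unique barycentric coordinates, called its *weights*. Such a set is a *corral* if all weights of $\mathrm{Nr}(\mathrm{aff}(Q))$ are positive. Since local minima of convex functions are global, this is the same as asking that $\mathrm{Nr}(\mathrm{co}(Q))$ lie in the relative interior of $\mathrm{co}(Q)$, and the two nearest points then coincide. Every singleton is a corral.

## 2. Algorithms and Convergence

### 2.1. The Problem and the Basic Algorithm

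**Problem 2.1.** Let $C\subset\mathbf H$ be nonempty, bounded and convex, and suppose that $\langle x,\cdot\rangle$ attains its minimum on $C$ for every $x\in\mathbf H$. For given $\epsilon>0$ and $0<\rho<1$, find $x^*\in C$ with

$$\|x^*\|<\epsilon\qquad\text{or}\qquad \|x^*\|-\inf_{v\in C}\|v\|<\rho\|x^*\|. \tag{2.2}$$

The set $C$ need not be closed. Put $R\triangleq\sup_{v\in C}\|v\|$. The following is Algorithm 2.10 of [H2], written without the support function.

**Algorithm 2.3**

Given: $x_0\in C$. For $i=0,1,2,\dots$:

Step 1: Stop if $\|x_i\|<\epsilon$.

Step 2: Find a contact point $y_i$, that is, a minimizer of $\langle x_i,\cdot\rangle$ on $C$.

Step 3: Stop if $\langle x_i,y_i\rangle>(1-\rho)\|x_i\|^2$.

Step 4: Choose any closed convex $C_i$ with $\{x_i,y_i\}\subset C_i\subset C$, and set $x_{i+1}=\mathrm{Nr}(C_i)$. ⊠

We measure progress by the reciprocal of the squared norm.

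**Lemma 2.4.** Let $x,x'\neq0$ and $x,y\notin N(x')$. Suppose that $\|y\|\le R$ and $\langle x,y\rangle\le(1-\rho)\|x\|^2$, where $R,\rho>0$. Then

$$\frac1{\|x'\|^2}\ \ge\ \frac1{\|x\|^2}+\frac{\rho^2}{R^2}. \tag{2.5}$$

**Proof.** Write $x/\|x\|^2=u$ and $x'/\|x'\|^2=u+d$. The hypotheses give

$$\langle d,x\rangle\ge 1-1=0,\qquad \langle d,y\rangle\ge1-(1-\rho)=\rho. \tag{2.6}$$

Hence $\langle d,u\rangle\ge0$ and $\|d\|\ge\rho/R$, so that $\|u+d\|^2\ge\|u\|^2+\rho^2/R^2$. ⊠

**Theorem 2.7.** In the setting of Problem 2.1, Algorithm 2.3 stops after computing at most $R^2/(\rho\epsilon)^2$ contact points, and its last iterate satisfies (2.2).

**Proof.** Suppose that $y_0,\dots,y_n$ are computed, so that $x_0,\dots,x_n$ have norm at least $\epsilon$. For $i<n$ the test in Step 3 failed, and $x_i,y_i\notin N(x_{i+1})$ by Lemma 1.2(b). Summing (2.5) gives

$$\frac1{\epsilon^2}\ \ge\ \frac1{\|x_n\|^2}\ \ge\ \frac1{\|x_0\|^2}+\frac{n\rho^2}{R^2}\ \ge\ \frac{(n+1)\rho^2}{R^2}, \tag{2.8}$$

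which is the asserted bound. A stop in Step 1 gives the first alternative in (2.2). A stop in Step 3 gives the second, because the Cauchy–Schwarz inequality and the choice of $y_i$ yield

$$\inf_{v\in C}\|v\|\ \ge\ \frac{\langle x_i,y_i\rangle}{\|x_i\|}\ >\ (1-\rho)\|x_i\|. \qquad ⊠$$

The next statement recovers Corollary 2.23 of [H2]. We will not need it for Wolfe's method.

**Corollary 2.9.** Theorem 2.7 remains true if Step 4 selects any $x_{i+1}\in C$ with $\|x_{i+1}\|\le\|\mathrm{Nr}([x_i,y_i])\|$.

**Proof.** For $i<n$, apply Lemma 2.4 with $x'=\mathrm{Nr}([x_i,y_i])$. Since $\|x'\|\ge\|x_{i+1}\|\ge\epsilon$, we again obtain (2.8). ⊠

### 2.2. Wolfe's Method

The methods of Gilbert and Barr are choices of $C_i$ by definition. Wolfe's method is defined instead by the following routine, which is Subprocedure 2.25 of [H2].

**Subprocedure 2.10 (Wolfe)**

Given: a corral $Q$ of $m$ points, $x=\mathrm{Nr}(\mathrm{aff}(Q))$, and $y\in N(x)$.

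Put $Q_0=Q\cup\{y\}$ and $q_0=x$. For $j=0,1,2,\dots$:

Step 1: Let $p_j=\mathrm{Nr}(\mathrm{aff}(Q_j))$. If all its weights are positive, return $Q'=Q_j$ and $x'=p_j$.

Step 2: Let $q_{j+1}=\mathrm{Nr}([q_j,p_j]\cap\mathrm{co}(Q_j))$. Obtain $Q_{j+1}$ from $Q_j$ by deleting any one point at which $q_{j+1}$ has weight zero. ⊠

These steps are well defined. By Lemma 1.2(c), $y\notin\mathrm{aff}(Q)$, so $Q_0$ is affinely independent. The norm decreases along the segment from $q_j$ to $p_j$, so $q_{j+1}$ is the last point of that segment in $\mathrm{co}(Q_j)$. It has a zero weight because $p_j$ has a nonpositive one, and it remains in $\mathrm{co}(Q_{j+1})$. Since a singleton passes the test in Step 1, a corral is returned after at most $m$ deletions.

We now show that this routine also amounts to a choice of $C_i$.

**Theorem 2.11.** The output of Subprocedure 2.10 satisfies $\|x'\|<\|x\|$, $y\in Q'$, and

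$$x'=\mathrm{Nr}\big(\mathrm{co}(Q'\cup\{x\})\big). \tag{2.12}$$

In particular,

$$\|x'\|\le\min_{v\in[x,y]}\|v\|. \tag{2.13}$$

**Proof.** Let $k$ be the first index with $p_k=x'$. For $j<k$ we have $x'\in\mathrm{aff}(Q_j)$, so $\|p_j\|\le\|x'\|$, and hence $p_j\in N(x')$ by Lemma 1.2(a). If $x=q_0$ were in the convex set $N(x')$, then so would be $q_1,\dots,q_k$, because $q_{j+1}\in[q_j,p_j]$. But $q_k$ lies in $\mathrm{aff}(Q_k)$, which misses $N(x')$ by Lemma 1.2(b). Thus $x\notin N(x')$. Since $Q'$ also misses $N(x')$, and $x'\in\mathrm{co}(Q')$, Lemma 1.2(b) gives (2.12).

The rest is Wolfe's argument for strict descent. Since $y\in N(x)$, Lemma 1.2(b) shows that $\|p_0\|<\|x\|$, and so $p_0\in N(x)$. The affine function $\|x\|^2-\langle x,\cdot\rangle$ vanishes on $Q$ and is positive at $y$ and at $p_0$. Hence $p_0$ has positive weight at $y$. As $x$ has positive weight at every other point of $Q_0$, an initial piece of $[x,p_0]$ lies in $\mathrm{co}(Q_0)$. The first move in the sequence $q_0,q_1,\dots,x'$ therefore lowers the norm. No move raises it, since each minimizes over a set containing the current point. Thus $\|x'\|<\|x\|$, so $x'\notin\mathrm{aff}(Q)$, and $y\in Q'$. The set in (2.12) then contains $[x,y]$, which gives (2.13). ⊠

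Inequality (2.13), with the bound of $m$ deletions, is Theorem 2.29 of [H2]. Ties in Step 2 and later moves of length zero are covered by the proof as it stands.

Hauser uses the subprocedure in two ways. Both begin with the corral $\{x_0\}$ and carry a corral $Q$ with nearest point $x_i$ from one iteration to the next. In the *plain* version, Step 4 is a single call with $y=y_i$. In the *reinserting* version, that call is followed by further ones. Each inserts a point of $Q$ that lies on the near side of the current point, and the calls continue until no such point remains. The latter version includes his recommended Algorithm 2.48.

**Corollary 2.14.** Both versions are instances of Algorithm 2.3. Each therefore solves Problem 2.1 with at most $R^2/(\rho\epsilon)^2$ contact points.

**Proof.** All corrals are subsets of $C$, and $y_i\in N(x_i)$ whenever Step 4 is reached. For the plain version, take $C_i=\mathrm{co}(Q'\cup\{x_i\})$ and apply Theorem 2.11.

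In the reinserting version each call lowers the norm, so no subset of $Q\cup\{y_i\}$ is returned twice, and the calls end at some point $z$. Since $\|z\|<\|x_i\|$, the last corral contains $y_i$, whence $y_i\notin N(z)$. No point of $Q$ is in $N(z)$ either. By Lemma 1.2(b), $z=\mathrm{Nr}(C_i)$ for $C_i=\mathrm{co}(Q\cup\{y_i\})$. ⊠

### 2.3. A Remark on Parameterized Sets

In [H2, Section 2.4] the set is enlarged at each iteration until it contains a point $y_i$ with $\langle x_i,y_i\rangle\le0$. This is the case $\rho=1$ of Lemma 2.4. If the points $x_i,y_i$ all have norm at most $R$ and $\|x_{i+1}\|\le\|\mathrm{Nr}([x_i,y_i])\|$, then (2.8) shows that at most $R^2/\epsilon^2$ iterates have norm $\epsilon$ or more. The separate descent calculation in that section can thus be omitted. We do not revisit the rule by which the parameter is chosen.

## 3. Comparison and Conclusion

### 3.1. Earlier Proofs

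**The subprocedure.** Hauser's proof of (2.13) is the closest earlier work. It contains the strict descent argument, as ours does. It then introduces an auxiliary minimization over $[q_j,y]$ for every $j$ and compares consecutive minima by a lemma on convex functions and crossing segments [H2, Lemma 2.26]. Convergence follows through a relaxed form of the basic algorithm. The first paragraph of the proof of Theorem 2.11 replaces the auxiliary minimizations, the crossing lemma and the relaxed algorithm by one fixed half-space. It also proves more, since $x\notin N(x')$ is equivalent to

$$\|x-x'\|^2\le\|x\|^2-\|x'\|^2. \tag{3.1}$$

Chakrabarty, Jain and Kothari [C1] study polytopes in $\mathbf R^n$. They estimate the decrease separately for calls with no deletion and with one deletion, and use a count involving $n$ to show that such calls occur often enough. Lacoste-Julien and Jaggi [L1] prove a linear rate that depends on the pyramidal width of a polytope. In a related framework for least squares, Fujishige, Kitahara and Végh [F2, Lemmas 4.2 and 4.3] use relations like (3.1) for individual moves. Here (3.1) holds across an entire call, and the argument involves neither the dimension nor the number of deletions. Our bounds concern positive tolerances only: exact solution by Wolfe's method can require exponentially many iterations [D2].

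**The basic algorithm.** Hauser computes the optimal step along $[x,y]$, treats interior and endpoint minima separately, and merges the two estimates. The familiar Frank–Wolfe argument with a small fixed trial step also avoids the two cases, and for this part alone it is about as short as ours. Summing the constant decrease from either argument gives a count of order $\epsilon^{-4}$ for fixed $C$ and $\rho$. Lemma 2.4 has no step to choose and gives order $\epsilon^{-2}$ directly.

We claim no novelty for that rate or for the idea behind the lemma. The reciprocal squared norm appears, for $\rho=1$, in Dantzig's analysis of von Neumann's algorithm [D1]. The growth of $\|u\|^2$ under inequalities like (2.6) underlies the methods of Haugazeau [H1] and of Li and Long [L2]. Longer analyses of Gilbert's method give a better dependence on the relative tolerance [G1].

### 3.2. Conclusion

Wolfe's subprocedure need not find the nearest point of $\mathrm{co}(Q\cup\{y\})$, but it always finds the nearest point of $\mathrm{co}(Q'\cup\{x\})$, and that set contains $x$ and $y$. The methods of Gilbert, Barr and Wolfe are therefore three choices of $C_i$ in a single algorithm. Under the hypotheses of Problem 2.1, the estimate (2.5) proves termination for all of them.
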